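# Dependencies Come for Free: A 3.24-Competitive Deterministic Self-Adjusting List

Claude

*Autonomous unpublished manuscript*

## Abstract

A packet classifier that stores its rules in a linked list can adapt to traffic by reordering them, provided that overlapping rules stay in priority order. Pacut et al. modeled this task as online list access with precedence constraints and gave a strictly 4-competitive deterministic algorithm.

We give a strictly 3.24-competitive deterministic algorithm in the same model: access requests, unit-cost transpositions, and an arbitrary dependency graph that is fixed and known in advance. The ratio is also below 3.3904, the best published deterministic bound for lists with no dependencies.

The main tool is a lossless reduction. Every deterministic algorithm for an unconstrained list with paid exchanges can be turned into one that respects any given dependency graph, with the same competitive ratio and additive constant. For deterministic algorithms, the empty graph is therefore the hardest one at every list length. This remains true for every nondecreasing access cost and every nonnegative price of transpositions. Unlike the 4-competitive algorithm, ours is not memoryless: it stores a constant number of bits for each pair of nodes.

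## 1 Introduction

The simplest packet classifier scans a list of rules until one of them matches. The scan is short when the rules in current demand are close to the head, so it pays to reorder the list as traffic changes. Not every order is correct, however. If two rules can match the same packet, the one with the higher priority has to be examined first.

Pacut, Vanerio, Addanki, Pourdamghani, Rétvári and Schmid [1, 2] captured this situation by adding precedence constraints to the list access problem of Sleator and Tarjan [5]. Their algorithm, Move-Recursively-Forward, extends Move-To-Front and is strictly 4-competitive when each transposition costs 1. At the time, 4 was also the best deterministic ratio known without constraints.

The two settings have since drifted apart. Basiak et al. [4] achieved 3.3904 without constraints, while, to our knowledge, the deterministic bound with constraints has remained 4. Their algorithm moves the requested node to a carefully selected position, and a single dependency can block that move. This raises the question of whether dependencies make the problem harder.

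We show that they do not. Our approach runs an unconstrained algorithm on a *virtual* list, which may violate the dependencies, and obtains the real list from it by a fixed sequence of compare-exchange operations. We then design an improved algorithm for the virtual list.

### 1.1 Contributions

All results concern deterministic algorithms, access requests, paid exchanges, and a dependency graph given in advance.

**A better competitive ratio.** Our main result improves the 4-competitiveness theorem of [1].

**Theorem 1.** *For every dependency graph and every feasible initial list, there is a deterministic online algorithm ALG for list access with precedence constraints and unit-cost transpositions such that every sequence σ of m accesses satisfies*

$$\mathrm{ALG}(\sigma)\le 3.24\cdot \mathrm{OPT}(\sigma)-2.24\,m .$$

*In particular, ALG is strictly 3.24-competitive.*

No deterministic ratio below 3 holds for all list lengths, even for the empty graph [6]. We do not close the remaining gap.

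**Removing the dependencies.** We prove that adding dependencies never increases the optimal deterministic ratio (Theorem 2). The best ratio achievable over all dependency graphs on $n$ nodes thus equals the best ratio for the classic problem on $n$ nodes. Any future deterministic improvement for classic list access with paid exchanges will apply to all dependency graphs.

**General costs.** The reduction works for every nondecreasing access cost and for transposition prices that may depend on the position (Theorem 10). This includes the model of [1] with access multiplier α and the $P^d$ model of [6]. The constant 3.24 is claimed only for unit costs.

### 1.2 Related Work

**Lists with precedence constraints.** The model and the deterministic ratio 4 come from [1, 2]. Randomized algorithms with smaller ratios appear in [2] and in the work of Addanki et al. [3]. Those guarantees hold in expectation against an oblivious adversary and do not give deterministic bounds.

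**Lists without constraints.** Reingold, Westbrook and Sleator [6] proved the deterministic lower bound of 3 for paid exchanges. They also gave randomized algorithms, a direction continued by Albers and Janke [8].

The closest work to our algorithm for the virtual list is Full-Or-Partial-Move [4], whose ratio is $(23+\sqrt{17})/8\approx 3.3904$. We take its framework: track the two-node work function of every pair, assign potentials to pairs, and greedily select one of two moves. Full-Or-Partial-Move sends a node either to the front or roughly to where the front was at its previous request. Our *long move* is a version of the latter. We replace the move to the front by a *short move*, which looks back one more request, and this calls for new pair states and potentials. The use of recent request times to position a node goes back at least to Albers's Timestamp algorithm [7].

**Maps onto linear extensions.** The compare-exchange operation we use is the comparator of sorting networks [10]. It is also a folding of the Coxeter complex of the symmetric group in the sense of Tits, and it is classical that foldings send neighbors to equal or neighboring elements [9]. Gaetz and Gao [11] use a related map from permutations to linear extensions for a different purpose. Our contribution is to combine such a map with a substitution of requests, which gives an online reduction. We prove all the properties that we need.

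### 1.3 Organization

Section 2 defines the model and the two parts of our algorithm, Fold and Move-To-Mark. Section 3 analyzes Fold. Section 4 analyzes Move-To-Mark and proves Theorem 1. Section 5 treats general costs, Section 6 discusses implementation, and Section 7 lists open questions.

## 2 Self-Adjusting Lists with Dependencies

### 2.1 Optimization Model

**Lists and requests.** A list on a set $V$ of $n$ nodes is a bijection $\pi:V\to\{1,\dots,n\}$, where $\pi(x)$ is the position of $x$. Requests arrive at times $t=1,\dots,m$. A request to $x$ costs $\pi(x)$.

**Dependencies.** A directed acyclic graph $G$ on $V$ defines a strict partial order by reachability. We write $x\prec y$ if $x$ is required to be ahead of $y$, directly or indirectly. A list is *feasible* for $G$ if $x\prec y$ implies $\pi(x)<\pi(y)$. Let

$$D(z)=\{z\}\cup\{x : x\prec z\}.$$

All algorithms start from the same feasible list $\pi_0$. We number the nodes $x_1,\dots,x_n$ in the order of $\pi_0$, so $x_i\prec x_j$ implies $i<j$.

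**Rearrangements.** Between accesses, an algorithm may transpose neighboring nodes any number of times. Each transposition costs 1 and must leave the list feasible.

### 2.2 Competitive Ratio

Let $\mathrm{OPT}_G(\sigma)$ be the least cost of serving σ under $G$ with full knowledge of σ. We omit $G$ when it is clear. An online algorithm is *$c$-competitive* if $\mathrm{ALG}(\sigma)\le c\cdot\mathrm{OPT}_G(\sigma)+\beta$ for all σ, with β independent of σ. It is *strictly* $c$-competitive if this holds with $\beta=0$.

### 2.3 Algorithm Fold

For $x\prec y$, the *fold* $f_{xy}$ acts on an arbitrary list as follows. If $x$ is ahead of $y$, it does nothing. Otherwise $x$ and $y$ trade positions, and all other nodes stay in place.

Let $F$ be the following fixed composition of folds. It has rounds $i=1,\dots,n$, and round $i$ applies $f_{x_ix_j}$ for every $j$ with $x_i\prec x_j$, in increasing order of $j$. The folds only serve to compute the list $F(\pi)$. They are not operations on the real list.

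Let $A$ be a deterministic algorithm that need not respect $G$.

> **Algorithm Fold(A).** Simulate $A$ on a virtual list π, initially $\pi_0$, and keep the real list equal to $F(\pi)$. On a request to $z$:
>
> 1. Access $z$ in the real list.
> 2. Let $\hat z$, the *proxy* of $z$, be the node of $D(z)$ that is last in π.
> 3. Give the request $\hat z$ to $A$.
> 4. After each transposition that $A$ makes in π, update the real list to $F(\pi)$.

For example, let $x\prec y$ be the only constraint and let the virtual list be $(p,y,q,x)$. The real list is $(p,x,q,y)$, and a request to $y$ has proxy $x$. Suppose $A$ moves $x$ to the front by three transpositions. In the real list, the first makes $y$ pass $q$, the second has no effect, and the third makes $x$ pass $p$.

### 2.4 Algorithm Move-To-Mark

Move-To-Mark (MTM) is our algorithm for lists without dependencies.

**Marks and keys.** Each node $x$ has two *marks* $a(x)<b(x)$, which are the times of its last two requests, and a *key* $\kappa(x)\le a(x)$. The list is always sorted by decreasing key. We start with the fictitious times

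$$\kappa(x_i)=a(x_i)=-2i,\qquad b(x_i)=1-2i.$$

**The two moves.** After accessing $x$ at time $t$, the algorithm makes one of two moves:

- the *long move* sets $\kappa(x)\leftarrow b(x)$;
- the *short move* sets $\kappa(x)\leftarrow a(x)$.

In both cases it then sets $(a(x),b(x))\leftarrow(b(x),t)$ and advances $x$ until the list is sorted again. Keys never decrease, so $x$ never moves backward. Keys and marks of different nodes never coincide.

**Favorites.** Each pair of nodes has a *favorite*, which is one of the two nodes or "none". Initially it is the node that is ahead in $\pi_0$. A request to $x$ updates each pair $\{x,y\}$ as follows:

- if the favorite is $y$, it becomes none, and we call the request *charged* for this pair;
- otherwise the favorite becomes $x$.

The favorite encodes the two-node work function used in [4].

**Pair states.** In a given pair, call the node that is currently ahead $u$ and the other node $v$. The *state* of the pair consists of:

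- the *word* that lists the owners of the four marks of $u$ and $v$, from the smallest mark to the largest;
- the number $k\in\{0,1,2\}$ of marks of $v$ that exceed $\kappa(u)$;
- the favorite.

Table 1 assigns a potential φ to thirteen states. Lemma 7 will show that neither move can produce any other state. Let Φ be the sum of φ over all unordered pairs.

| State | Word | $k$ | Favorite | φ | Request to $u$: long, short | Request to $v$: long, short |
|---|---|---|---|---|---|---|
| 1 | vvuu | 0 | u | 0 | 1, 1 | 8, 8 |
| 2 | vvuu | 1 | u | 2.4 | 1, 1 | 10\*, 9 |
| 3 | vvuu | 2 | u | 3 | 1, 1 | 10\*, 10\* |
| 4 | vuvu | 1 | u | 2.24 | 1, 2 | 6\*, 11 |
| 5 | vuvu | 2 | u | 3 | 1, 2 | 6\*, 7\* |
| 6 | vuvu | 1 | none | 4.081 | 1, 2 | 4\*, 12 |
| 7 | vuvu | 2 | none | 4.5 | 1, 2 | 4\*, 5\* |
| 8 | vuuv | 1 | none | 2.24 | 4, 4 | 1\*, 13 |
| 9 | vuuv | 2 | none | 2.72 | 4, 4 | 1\*, 3\* |
| 10 | uvvu | 2 | none | 4.24 | 1, 3 | 4\*, 4\* |
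| 11 | uvuv | 2 | none | 2.576 | 4, 5 | 1\*, 2\* |
| 12 | uvuv | 2 | v | 2.576 | 6, 7 | 1\*, 2\* |
| 13 | uuvv | 2 | v | 2 | 10, 10 | 1\*, 1\* |

*Table 1. Pair states, their potentials, and their successors. A star means that $v$ overtakes $u$, so the two nodes exchange names in the new state.*

> **Algorithm MTM.** On a request to $x$, access $x$. For each of the two moves, compute the number of transpositions it needs plus the value of Φ after all updates. Make the move with the smaller sum, preferring the long move in a tie.

The algorithm of Theorem 1 is Fold(MTM).

## 3 Competitive Analysis of Fold

We allow the simulated algorithm to have constraints of its own. Let $H$ be a dependency graph on $V$ whose partial order is contained in that of $G$. The main case is the empty graph.

**Theorem 2.** *Let $A$ be a deterministic online algorithm for $H$. Then Fold(A) is a deterministic online algorithm for $G$. For every request sequence σ, the sequence $\hat\sigma$ of its proxies satisfies*

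$$\mathrm{Fold}(A)(\sigma)\le A(\hat\sigma)\qquad\text{and}\qquad \mathrm{OPT}_H(\hat\sigma)\le \mathrm{OPT}_G(\sigma).$$

*Hence, if $A$ is $c$-competitive for $H$, then Fold(A) is $c$-competitive for $G$ with the same additive constant.*

**Analysis overview.** We show that the real list is feasible (Lemma 3), that it needs no more transpositions than the virtual list (Lemma 4), and that a real access costs no more than the access to its proxy (Lemma 5). For the offline algorithm the comparison goes the other way, because a proxy is never behind the requested node in a feasible list.

### 3.1 Why Is the Real List Feasible?

**Lemma 3.** *For every list π, the list $F(\pi)$ is feasible for $G$. If π is feasible for $G$, then $F(\pi)=\pi$.*

*Proof.* No fold changes a feasible list, which gives the second claim. For the first, fix $i$ and let $U=\{y:x_i\prec y\}$.

During round $i$, the node $x_i$ moves only forward. For $y\in U$, the fold $f_{x_iy}$ leaves $x_i$ ahead of $y$, and $y$ is not touched again in that round. So $x_i$ is ahead of all of $U$ when round $i$ ends.

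Consider a later fold $f_{x_jx_l}$. Since $i<j<l$, it does not move $x_i$. If $x_j\in U$, then $x_l\in U$ by transitivity, and the set of positions occupied by $U$ is unchanged. If $x_j\notin U$, the only member of $U$ that can move is $x_l$, and it can only move backward. Thus $x_i$ remains ahead of all of $U$. ∎

### 3.2 How Does Folding Change the Costs?

Let $\tau_i\pi$ denote the list π with the nodes at positions $i$ and $i+1$ transposed.

**Lemma 4.** *For all π and $i$, the list $F(\tau_i\pi)$ equals either $F(\pi)$ or $\tau_iF(\pi)$.*

*Proof.* First consider one fold $f=f_{xy}$. If $x$ and $y$ occupy positions $i$ and $i+1$, in either order, then π and $\tau_i\pi$ differ only in the order of these two nodes. Hence $f(\tau_i\pi)=f(\pi)$.

Otherwise, $x$ and $y$ have the same relative order in π and $\tau_i\pi$. The fold then either leaves both lists unchanged or interchanges the labels $x$ and $y$ in both. Relabeling nodes commutes with transposing positions, so $f(\tau_i\pi)=\tau_if(\pi)$.

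Now apply the folds of $F$ to both lists, one fold at a time. By induction, after each fold the two lists are equal or differ by $\tau_i$. ∎

**Lemma 5.** *For every list π and node $z$, the position of $z$ in $F(\pi)$ is at most $\max_{w\in D(z)}\pi(w)$.*

*Proof.* No fold $f_{xy}$ increases the largest position occupied by $D(z)$. Indeed, if $y\in D(z)$, then $x\in D(z)$ because $x\prec y$, and the set of occupied positions is unchanged. If $y\notin D(z)$, the only member of $D(z)$ that can move is $x$, and it can only move forward. The claim follows because $z\in D(z)$. ∎

### 3.3 Transferring the Competitive Ratio

*Proof of Theorem 2.* By Lemma 3, $F(\pi_0)=\pi_0$, so the real list starts in the correct configuration. By Lemma 4, each transposition of $A$ is mirrored by at most one transposition of the real list. By Lemma 3, the real list is feasible after each of them. Thus Fold(A) is a valid online algorithm for $G$, and its rearrangement cost is at most that of $A$.

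On a request to $z$, the algorithm $A$ pays $\pi(\hat z)=\max_{w\in D(z)}\pi(w)$ for the access. By Lemma 5, Fold(A) pays at most this amount. This proves the first inequality.

For the second, take an optimal solution for σ under $G$ and use its lists and transpositions to serve $\hat\sigma$. All its lists are feasible for $G$, and hence for $H$. In each of them, a proxy $\hat z\in D(z)$ is either $z$ itself or ahead of $z$. No access becomes more expensive, so $\mathrm{OPT}_H(\hat\sigma)\le\mathrm{OPT}_G(\sigma)$.

Finally, the guarantee of a deterministic algorithm holds for every sequence, including one generated from its own configurations. Therefore

$$\mathrm{Fold}(A)(\sigma)\le A(\hat\sigma)\le c\cdot\mathrm{OPT}_H(\hat\sigma)+\beta\le c\cdot\mathrm{OPT}_G(\sigma)+\beta. \qquad ∎$$

Applying Theorem 2 to Full-Or-Partial-Move [4] already gives the ratio 3.3904 for every dependency graph. The next section goes below this value.

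## 4 Competitive Analysis of Move-To-Mark

**Theorem 6.** *On a list without dependencies and with unit-cost transpositions, every sequence σ of $m$ accesses satisfies*

$$\mathrm{MTM}(\sigma)-m\le 3.24\,(\mathrm{OPT}(\sigma)-m).$$

**Analysis overview.** We verify the transitions in Table 1 (Lemma 7). We then show that a fixed weighted average of the two moves has small amortized cost for every pair (Lemma 8). The move that MTM selects is at least as good as this average in total. Finally, we bound the number of charges by the offline cost (Lemma 9).

**Costs of pairs.** For any algorithm, assign one unit of cost to the pair $\{x,y\}$ whenever one of its nodes is accessed while behind the other, and one unit whenever the two are transposed. The total cost of the algorithm is $m$ plus the sum of the costs of all pairs.

In one step of MTM, a pair costs 2 if $v$ is requested and overtakes $u$. It costs 1 if $v$ is requested and does not overtake $u$, and 0 in all other cases.

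### 4.1 How Do Requests Change Pair States?

**Lemma 7.** *Every pair starts in state 1. A request to a node outside a pair leaves the state of the pair unchanged. A request to $u$ or $v$ changes it as shown in Table 1.*

*Proof.* For $i<j$, we initially have $a(x_j)<b(x_j)<\kappa(x_i)=a(x_i)<b(x_i)$, and the favorite is $x_i$. This is state 1. A request to a third node changes none of the keys, marks or favorite of the pair.

Consider a request to $u$ or $v$, and let $w$ be the word before the request. Call the letter of $w$ whose mark becomes the new key the *chosen letter*. It is the second occurrence of the requested node for a long move, and the first occurrence for a short move. The definitions give the following rules.

1. The new word is obtained from $w$ by deleting the first occurrence of the requested node and appending that letter at the right end. The favorite is updated as in Section 2.4.
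2. If $u$ is requested, it stays ahead. The new $k$ is the number of letters $v$ to the right of the chosen letter in $w$.
3. If $v$ is requested, it overtakes $u$ exactly when its new key exceeds $\kappa(u)$. For a long move this means $k\ge1$, and for a short move it means $k=2$.
4. If $v$ is requested and does not overtake, then $\kappa(u)$ is unchanged, and the marks of $v$ become its old larger mark and the current time. The new $k$ is 1 if the old $k$ was 0, and 2 otherwise.
5. If $v$ overtakes, the new $k$ is the number of letters $u$ to the right of the chosen letter in $w$. The names $u$ and $v$ are then interchanged in the new word and the new favorite.

Rule 1 acts on the six words as follows, before any renaming.

| Old word | vvuu | vuvu | vuuv | uvvu | uvuv | uuvv |
|---|---|---|---|---|---|---|
| Request to $u$ | vvuu | vvuu | vuvu | vvuu | vuvu | uvvu |
| Request to $v$ | vuuv | uvuv | uuvv | uvuv | uuvv | uuvv |

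Applying the rules to each row of Table 1 gives the listed successors. For instance, a request to $v$ in state 4 produces the word uvuv and favorite none. The short move does not overtake and gives $k=2$, which is state 11. The long move overtakes, and one $u$ follows the second $v$ in vuvu. After renaming we obtain (vuvu, 1, none), which is state 6. ∎

Fix a pair in state $S$ and a request to one of its nodes. Let $S_L$ and $S_S$ be its states after the long and the short move, and let $g_L$ and $g_S$ be its costs under these moves. Let $\chi=1$ if the request is charged for the pair, and $\chi=0$ otherwise.

**Lemma 8.** *For every state $S$ in Table 1 and either request,*

$$0.76\,\bigl(g_L+\varphi(S_L)\bigr)+0.24\,\bigl(g_S+\varphi(S_S)\bigr)-3.24\,\chi\;\le\;\varphi(S). \tag{1}$$

*Proof.* A request to $u$ is charged exactly in states 12 and 13. A request to $v$ is charged exactly in states 1–5. The table below gives the exact value of the left side of (1) in all cases.

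| $S$ | Request to $u$ | Request to $v$ | $\varphi(S)$ |
|---|---|---|---|
| 1 | 0 | 3.24 − 3.24 = 0 | 0 |
| 2 | 0 | 0.76·6.24 + 0.24·3.72 − 3.24 = 2.3952 | 2.4 |
| 3 | 0 | 6.24 − 3.24 = 3 | 3 |
| 4 | 0.24·2.4 = 0.576 | 0.76·6.081 + 0.24·3.576 − 3.24 = 2.2398 | 2.24 |
| 5 | 0.576 | 0.76·6.081 + 0.24·6.5 − 3.24 = 2.94156 | 3 |
| 6 | 0.576 | 0.76·4.24 + 0.24·3.576 = 4.08064 | 4.081 |
| 7 | 0.576 | 0.76·4.24 + 0.24·5 = 4.4224 | 4.5 |
| 8 | 2.24 | 0.76·2 + 0.24·3 = 2.24 | 2.24 |
| 9 | 2.24 | 0.76·2 + 0.24·5 = 2.72 | 2.72 |
| 10 | 0.24·3 = 0.72 | 2 + 2.24 = 4.24 | 4.24 |
| 11 | 0.76·2.24 + 0.24·3 = 2.4224 | 0.76·2 + 0.24·4.4 = 2.576 | 2.576 |
| 12 | 0.76·4.081 + 0.24·4.5 − 3.24 = 0.94156 | 0.76·2 + 0.24·4.4 = 2.576 | 2.576 |
| 13 | 4.24 − 3.24 = 1 | 2 | 2 |

In each row, both values are at most $\varphi(S)$. ∎

### 4.2 What Must the Offline Algorithm Pay?

Let $N_t$ be the number of pairs for which the request at time $t$ is charged.

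**Lemma 9.** $\sum_{t=1}^m N_t\le \mathrm{OPT}(\sigma)-m$.

*Proof.* Fix an optimal solution and a pair $\{x,y\}$, and consider only the requests to these two nodes. It suffices to show that the cost of the pair in this solution is at least its number of charged requests. Take a charged request, say to $x$.

If it is the first request to the pair, then $y$ is ahead in $\pi_0$. Either $x$ is accessed while behind $y$, or the pair was transposed earlier. So the pair pays at least 1 in the interval from the start through this access.

Otherwise, the preceding request to the pair left $y$ as the favorite. That request was therefore an uncharged request to $y$. If the pair is not transposed between the two accesses, one of them is to the node that is behind. So the pair pays at least 1 in the interval from the first of these accesses through the second.

Each interval begins at the start or at an uncharged request, and it ends at the next request to the pair, which is charged. The intervals are thus disjoint, and the claim follows. ∎

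### 4.3 Bounding the Competitive Ratio

*Proof of Theorem 6.* Let $C_t$ be the cost of MTM in step $t$, and let $\Phi_t$ be the potential after that step. Write $C_t^L,\Phi_t^L$ and $C_t^S,\Phi_t^S$ for the values that the long and the short move would produce.

Pairs that do not contain the requested node cost nothing and keep their potential. Summing (1) over the remaining pairs gives

$$0.76\,(C_t^L-1+\Phi_t^L)+0.24\,(C_t^S-1+\Phi_t^S)\le \Phi_{t-1}+3.24\,N_t .$$

The access cost is the same for both moves, so MTM selects the move with the smaller of the two expressions in parentheses. The smaller one is at most their weighted average, and hence

$$C_t-1+\Phi_t-\Phi_{t-1}\le 3.24\,N_t .$$

We sum over $t$ and use $\Phi_0=0$, $\Phi_m\ge0$ and Lemma 9 to obtain

$$\mathrm{MTM}(\sigma)-m\le 3.24\sum_{t=1}^m N_t\le 3.24\,(\mathrm{OPT}(\sigma)-m). \qquad ∎$$

*Proof of Theorem 1.* Apply Theorem 2 with $A=\mathrm{MTM}$ and $H$ empty. The proxy sequence $\hat\sigma$ also has length $m$, so Theorem 6 gives

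$$\mathrm{Fold}(\mathrm{MTM})(\sigma)\le \mathrm{MTM}(\hat\sigma)\le 3.24\,\mathrm{OPT}_H(\hat\sigma)-2.24\,m\le 3.24\,\mathrm{OPT}_G(\sigma)-2.24\,m. \qquad ∎$$

## 5 The Reduction in a General Cost Model

Matching a packet and exchanging two rules need not be equally expensive. The reduction is not affected by their prices.

**Generalized model.** An access at position $i$ costs $p(i)$, where $p$ is nonnegative and nondecreasing. A transposition of positions $i$ and $i+1$ costs $r(i)\ge0$. The general model of [1] has $p(i)=\alpha i$ and $r(i)=1$. The $P^d$ model has $p(i)=i$ and $r(i)=d$.

Fix these costs and the initial list. For a graph $G$ under which this list is feasible, let $\rho(G)$ be the infimum of all $c$ for which a deterministic $c$-competitive algorithm exists.

**Theorem 10.** *Theorem 2 holds in the generalized model. Consequently, $\rho(G)\le\rho(H)$ whenever the partial order of $G$ contains that of $H$. In particular, among all dependency graphs on $n$ nodes, the empty graph maximizes ρ.*

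*Proof.* The proof of Theorem 2 compares access costs twice, each time by comparing positions. Both comparisons remain valid because $p$ is nondecreasing. By Lemma 4, a virtual transposition causes either no real transposition or one at the same two positions, which has the same price. This proves the first claim. Applying it to every $c$-competitive algorithm for $H$ and taking the infimum gives $\rho(G)\le\rho(H)$. The last claim is the case where $H$ is empty. ∎

## 6 Implementation

The model charges only for accesses and transpositions of the real list. The additional computation of Fold(MTM) is polynomial, although heavier than that of Move-Recursively-Forward.

**The virtual list.** Marks and keys need not be stored. Table 1 determines both the new state of a pair and whether its order changes, so the virtual list and four bits per pair suffice. Only the $n-1$ pairs that contain the proxy affect the choice of a move. Finding the proxy and simulating one step of MTM therefore take $O(n)$ time, given the precomputed partial order.

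**The real list.** With unit costs, it is enough to evaluate $F$ once per request, after the virtual move is complete. This takes $O(n+e)$ time, where $e$ is the number of comparable pairs.

The real list can then be brought to its new order by insertion sort. This transposes exactly the pairs on which the old and new lists disagree, once each. Both lists are feasible, so no comparable pair is transposed. The number of transpositions is the minimum possible, so Theorem 1 still applies. In total, a request takes $O(n^2)$ time.

## 7 Conclusions and Future Directions

For deterministic list access with paid exchanges, fixed precedence constraints do not increase the optimal competitive ratio. With unit costs, the ratio 3.24 is achievable for every dependency graph. Determining the optimal worst-case constant is now a question about unconstrained lists alone.

Several questions remain open. The proxies depend on the virtual list, so our reduction does not preserve guarantees of randomized algorithms against an oblivious adversary. Insertions and deletions change the map $F$ and are not covered by our analysis. For packet classification, it would also be useful to achieve a ratio below 4 with little memory and with running time proportional to the access cost.
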